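# Motif Prediction and Exact Low-Degree Exponents for Multi-Level Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level link prediction infers unobserved hyperlinks from observed pairwise links and hyperlinks. The two levels can remain dependent after conditioning on the latent positions of the nodes. We ask how many observations of each level an efficient predictor then needs. Throughout, the network model is fixed, and link statuses on $N$ nodes are sampled independently at known rates that are powers of $N$. We first consider any dissociated exchangeable network. For almost all sampling exponents, a polynomial-time motif predictor does as well, up to any prescribed additive error, as every polynomial of degree $N^{o(1)}$. We then determine the complete trade-off between the two sampling exponents when order-$m$ hyperlink probabilities are arbitrary functions of the latent positions and realized pairwise links of their members. On one side of an explicit piecewise linear boundary, one polynomial-time predictor is consistent for all such networks. On the other side, there is such a network for which polynomials of degree $N^c$ do no better than a constant. The boundary lies at $N^{(3m+1)/4}$ hyperlink statuses until $N^{3/2}$ pairwise statuses are observed, and then falls toward $N^{m/2}$. The converse rests on an extension of Euler's inequality from surfaces to hyperlinks of any order.

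**Key words:** exchangeable array, hierarchical dependency, hypergraph, low-degree polynomial, statistical-computational gap, tensor completion.

## 1 Introduction

Group interactions often form on top of pairwise ones. In collaboration and contact data, the chance that several people act together depends on which pairs among them are already tied (Benson et al., 2018). Yuan and Qu (2023) brought this feature into link prediction. They embed pairwise links and hyperlinks in one latent space, and they allow a hyperlink to depend on whether its members form a clique. Their guarantees concern near-global minimizers of a non-convex parametric loss. They leave open how to learn the dependency of hyperlinks on pairwise links from data.

This dependency changes the size of the problem. When hyperlinks respond to realized links, most of which are unobserved, the hidden variables live on about $N^2$ pairs rather than on $N$ nodes. Two questions follow. What can be predicted efficiently when the dependency is unrestricted? And how many hyperlink observations can be saved by observing pairwise links?

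Existing theory mainly treats hidden variables on nodes. General latent variable matrices can be estimated from sparse samples (Chatterjee, 2015; Borgs et al., 2017). Low-rank tensors of order $m$ can be completed efficiently from about $N^{m/2}$ entries, and there is evidence that this is necessary (Barak and Moitra, 2016; Montanari and Sun, 2018), unless side information on the nodes is available (Yu and Xi, 2020). Balasubramanian (2021) estimates smooth hypergraph models with node-level variables, and Nie et al. (2026) combine several orders under conditional independence. The power of low-degree polynomials has been determined for particular planted models (Schramm and Wein, 2022; Montanari and Wein, 2022; Fu and Sohn, 2026; Fu et al., 2026). These results do not cover an unknown dependency on partially observed links.

In this paper we answer both questions at the level of sampling exponents, with polynomial-time upper bounds and low-degree lower bounds. We assume a fixed model and independent sampling at known rates. Our predictor locates one observed motif around the target and learns its meaning from disjoint copies elsewhere. Theorem 4.1 shows that, for every dissociated exchangeable network and almost all exponents, it matches low-degree polynomials to any prescribed accuracy. Theorem 4.2 gives the exact worst-case boundary, for every $m\ge3$, when hyperlinks are driven by positions and pairwise links. For triples, with $n_2$ observed pairs and $n_3$ observed triples, this boundary is $n_3=\min\{N^{5/2},N^4/n_2\}$. Thus the two sample sizes combine through their product.

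Several ingredients come from elsewhere. Safe motifs are the safe extensions of Shelah and Spencer (1988) and Spencer (1990). Prediction from a surrounding subgraph is common in practice (Zhang and Chen, 2018), and local independence in sparse instances is a standard source of lower bounds (Kothari et al., 2017). Our upper bound uses box-norm positivity (Gowers, 2006) and resembles the densification of Conlon, Fox and Zhao (2015). Our contraction argument is inspired by Fogelsanger (1988); see also Oba (2023). For triples, the scale $N^{5/2}$ is familiar from random 2-complexes (Babson, Hoffman and Kahle, 2011) and the triadic process (Korándi, Peled and Sudakov, 2016).

Section 2 sets up the model, and Section 3 constructs the predictor. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Supplementary Materials.

## 2 Background and Notations

Fix $m$ and a set of orders $\mathcal K\subseteq\{2,\dots,m\}$. Let $\xi_A$ be independent uniform variables indexed by the nonempty sets of at most $m$ nodes. An *exchangeable network* assigns to each node set $h$ with $|h|\in\mathcal K$ the status
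$$Y_h=\phi_{|h|}\big((\xi_A)_{A\subseteq h}\big)\in\{0,1\},\tag{1}$$
where each $\phi_k$ is measurable and invariant under relabeling. This is the Aldous–Hoover form of a dissociated exchangeable array (Kallenberg, 2005). We write $Y_H=(Y_h)_{h\in H}$ for a family $H$, and we abbreviate unions, as in $kjB=\{k,j\}\cup B$.

A network is *link-driven* if $m\ge3$, $\mathcal K=\{2,m\}$ and, with positions $Z_i=\xi_{\{i\}}$,
$$Y_{ij}=\mathbf 1\{\xi_{ij}\le G(Z_i,Z_j)\},\qquad Y_h=\mathbf 1\{\xi_h\le W_h\},\qquad W_h=F\big((Z_i)_{i\in h},(Y_{ij})_{i,j\in h}\big)\tag{2}$$
for $|h|=m$. Here $G$ and $F$ are arbitrary measurable $[0,1]$-valued functions invariant under relabeling. This class contains the clique-dependent model of Yuan and Qu with i.i.d. latent factors.

Let $e\subseteq[N]$ be a target set of order $r\in\mathcal K$. Every other $k$-subset of $[N]$, $k\in\mathcal K$, enters the observed family $\Omega$ with probability $N^{-\beta_k}$. We see $\Omega$ and $Y_\Omega$, so the expected number of observed statuses of order $k$ is $n_k\asymp N^{k-\beta_k}$.

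The risk of a predictor $\hat P$ is the Brier score $E(Y_e-\hat P)^2$. It has *degree at most $D$* if
$$\hat P=\sum_{H\subseteq\Omega,\ |H|\le D}\varphi_{H,\Omega}(Y_H).$$
The real functions $\varphi_{H,\Omega}$ may depend on the true model and, in any way, on $\Omega$.

## 3 Methodology

### 3.1 Safe Motifs

A *motif* $H$ is a finite family of sets with orders in $\mathcal K$, and $V(H)$ is their union. For a finite node set $A$, define
$$\delta_A(H)=|V(H)\setminus A|-\sum_{h\in H}\beta_{|h|}.$$
This is the exponent of the expected number of observed copies of $H$ that fix $A$. The motif is *safe over $A$* if $\delta_A(H')>0$ for every nonempty $H'\subseteq H$.

To control computation, we build motifs in steps. Call $H$ *$s$-safe over $A$* if there are sets $A=A_0\subseteq\dots\subseteq A_t$ and a partition $H=H_1\cup\dots\cup H_t$ such that $|A_i\setminus A_{i-1}|\le s$, $V(H_i)\subseteq A_i$, and $H_i$ is safe over $A_{i-1}$. Empty parts are allowed. Such a motif is safe, because $\delta_A(H')\ge\sum_i\delta_{A_{i-1}}(H'\cap H_i)$. Conversely, a safe motif is $s$-safe for all large $s$. With $\boldsymbol\beta=(\beta_k)_{k\in\mathcal K}$, put
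$$R_s(\boldsymbol\beta)=\inf_{H\ s\text{-safe over }e}E\operatorname{Var}(Y_e\mid Y_H),\qquad R(\boldsymbol\beta)=R_\infty(\boldsymbol\beta)=\lim_{s\to\infty}R_s(\boldsymbol\beta).$$

### 3.2 Prediction through an Observed Motif

Fix a width $s\ge m$. For $q=m,m+1,\dots$, run the following three steps.

**Step 1: Construct a motif.** List, up to relabeling outside $e$, all motifs that are $s$-safe over $e$ with $|A_t|\le q$. Let $H^{(q)}$ be a union of one copy of each, with the copies disjoint outside $e$.

**Step 2: Locate copies.** Find in $\Omega$ a test copy of $H^{(q)}$ fixing $e$, and $q2^{|H^{(q)}|}$ training copies of $\{e\}\cup H^{(q)}$, all node-disjoint. Proceed along the defining steps, searching over at most $s$ new nodes at a time, without backtracking.

**Step 3: Match statuses.** Keep the training copies whose statuses on $H^{(q)}$ agree with those of the test copy, and average the statuses of their targets. If there are none, use $1/2$.

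Stop when a search fails or after $N^{s+1}$ operations. Return the last completed prediction, or $1/2$ if there is none. We denote the output by $\hat P_s$. The procedure uses the sampling exponents but nothing about the model.

## 4 Theoretical Results

We work under two conditions.

(C1): The network has the form (1), and neither $m$ nor the functions $\phi_k$ depend on $N$.

(C2): Sets are sampled independently of each other and of the network. The exponents $\beta_k>0$ are fixed and known, and $\beta_r<r$.

**Remark 4.1.** No rank, smoothness or eigengap condition is imposed. The inequality $\beta_r<r$ says that the number of observed statuses of the target's order grows. Arithmetic with the exponents is counted at unit cost.

**Theorem 4.1.** *Assume (C1) and (C2).*

*(i) For each $s\ge m$, the predictor $\hat P_s$ runs in time $O(N^{s+1})$, and its risk converges to $R_s(\boldsymbol\beta)$.*

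*(ii) Let $0<\varepsilon<\min_k\beta_k$. With probability $1-O(N^{-\varepsilon/2})$ over $\Omega$, every predictor of degree at most $N^{\varepsilon/(2m)}$ satisfies*
$$E[(Y_e-\hat P)^2\mid\Omega]\ge R(\boldsymbol\beta-\varepsilon\mathbf 1).$$

*(iii) For each model and Lebesgue-almost every $\boldsymbol\beta$, we have $R(\boldsymbol\beta-\varepsilon\mathbf 1)\to R(\boldsymbol\beta)$ as $\varepsilon\downarrow0$.*

For almost all exponents, therefore, no predictor of degree $N^{o(1)}$ has limiting risk below $R(\boldsymbol\beta)$. For every $\eta>0$, risk $R(\boldsymbol\beta)+\eta$ is attained in polynomial time, with a width that may depend on $\eta$ and on the model. The theorem covers targets of every order and any dependency between levels allowed by (1).

We next consider link-driven networks with $|e|=m$, and write $\gamma=\beta_2$ and $\beta=\beta_m$. The aim is to recover $W_e$, the prediction of an oracle that knows $F$, all positions and all pairwise links. Since the data do not involve $\xi_e$,
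$$E(Y_e-\hat P)^2=E[W_e(1-W_e)]+E(W_e-\hat P)^2.\tag{3}$$
Let $\gamma_m=(m-2)/(4m-10)$, and define the continuous function
$$\beta^*(\gamma)=\begin{cases}\min\big\{\frac m2-(m-1)\gamma,\ \ m-2-\big(\binom m2-2\big)\gamma\big\},&0\le\gamma\le\frac1m,\\[3pt] \frac{m-1}2-(m-2)\gamma,&\frac1m\le\gamma\le\gamma_m,\\[3pt] \frac m4-\frac\gamma2,&\gamma_m\le\gamma\le\frac12,\\[3pt] \frac{m-1}4,&\gamma\ge\frac12.\end{cases}\tag{4}$$

The converse uses one link-driven model, the *parity network*. Each $Z_i$ encodes a uniform color in $[m]$ and an independent uniform sign $S_i$. We take $G\equiv1/2$ and
$$W_h=\frac12+\frac14\,\mathbf 1\{h\text{ has all }m\text{ colors}\}\prod_{i\in h}S_i\prod_{\{i,j\}\subseteq h}(2Y_{ij}-1).$$

**Theorem 4.2.** *Assume (C1) and (C2), and let $m\ge3$.*

*(i) If $\beta<\beta^*(\gamma)$, there is a width $s=s(m,\beta,\gamma)$ such that $E(\hat P_s-W_e)^2\to0$ for every link-driven network.*

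*(ii) If $\beta>\beta^*(\gamma)$, there is $c>0$ such that, in the parity network, with probability $1-o(1)$ over $\Omega$, every predictor of degree at most $N^c$ satisfies*
$$E[(\hat P-W_e)^2\mid\Omega]\ge\operatorname{Var}(W_e)>0.$$

In part (i), one algorithm with one polynomial running time handles every dependency rule. In part (ii), the constant $1/2$ is already optimal among low-degree predictors. Table 1 gives some values of the boundary.

*Table 1: The exponent $m-\beta^*(\gamma)$ of the required number of hyperlink statuses.*

| Exponent $2-\gamma$ of $n_2$ | General $m$ | $m=3$ | $m=6$ |
|---|---|---|---|
| at most $3/2$ | $(3m+1)/4$ | $5/2$ | $19/4$ |
| $2-\gamma_m$ | $3m/4+\gamma_m/2$ | $5/2$ | $65/14$ |
| $2-1/m$ | $(m+3)/2-2/m$ | $7/3$ | $25/6$ |
| tending to $2$ | $\max\{m/2,2\}$ | $2$ | $3$ |

At every order, the first $N^{3/2}$ pairwise statuses leave the worst-case exponent unchanged. Beyond that point, the exponent decreases strictly. For $m\ge4$, the usual tensor completion exponent $m/2$ appears only in the limit $\gamma\downarrow0$.

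**Remark 4.2.** When $\beta^*(\gamma)<\beta<m-2$, the obstruction is not statistical, and this range is nonempty for every $\gamma>0$. Indeed, the parity network has $\exp(O(N^2))$ configurations of colors, signs and links. If $\beta<m-2$, then $n_m/N^2\to\infty$. By Bernstein's inequality and a union bound, least squares over all configurations then estimates $W$ consistently.

The converse comes from a combinatorial inequality. Color the nodes with $m$ colors. A *complex* $X$ is a finite nonempty family of distinct $m$-sets, called *cells*, each containing one node of every color. It is *connected* if any two cells are joined by a sequence of cells in which consecutive ones share at least two nodes. Its *boundary* $\partial X$ is the graph of pairs that lie in an odd number of cells. Let $v$, $f$ and $b$ be the numbers of nodes, cells and boundary pairs. Let $\bar\beta$ be the function (4) with the first entry of the minimum removed.

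**Proposition 4.3.** *For $m\ge3$ and $\gamma\ge0$, every connected complex satisfies*
$$v\le2+\bar\beta(\gamma)f+\gamma b.$$
*In particular, $v\le2+(m-1)f/4$ if the boundary is empty.*

For a triangulated surface, the case $m=3$, $\gamma=1/2$ says that the Euler characteristic is at most two.

## 5 Discussion

We have reduced low-degree prediction in exchangeable multi-level networks to a question about finite motifs, and answered it in the worst case over link-driven networks. The dependency of hyperlinks on pairwise links can be exploited without a parametric form, at the sampling cost given by (4).

The lower bounds concern low-degree polynomials. They are evidence, not proof, of hardness for all efficient algorithms; in noiseless algebraic models, Gaussian elimination can do better. A particular rule $F$ may need far fewer observations than (4). We give no convergence rates, and the predictor is not designed for practical sample sizes. The behavior exactly on the boundary, and under dependent sampling such as that considered by Yuan and Qu, remains open.

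## Supplementary Materials

### S.1 Proof of Theorem 4.1

Let $\mathcal B_A=\sigma(\xi_B:B\subseteq A)$. All $\sigma$-fields are taken modulo null sets, and $u\in\mathcal G$ means that $u$ is bounded and $\mathcal G$-measurable.

Fix $m\le s\le\infty$. Let $\mathcal M_A$ consist of all variables $E[\varphi(Y_H)\mid\mathcal B_A]$ with $H$ $s$-safe over $A$, and put $\mathcal F_A=\sigma(\mathcal M_A)$. Motifs that are disjoint outside $A$ have independent statuses given $\mathcal B_A$, and a union of such $s$-safe motifs is $s$-safe. Hence $\mathcal M_A$ is an algebra containing the constants, so it is dense in $L^2(\mathcal F_A)$. The construction commutes with relabeling. Moving the new nodes of a motif outside $A'$ shows that $\mathcal F_A\subseteq\mathcal F_{A'}$ for $A\subseteq A'$.

A *statistic of $H$ on a finite set $S\supseteq V(H)$* is a finite sum $T=\sum_l\varphi_l(Y_H)u_l$ with $u_l\in\mathcal F_S$.

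**Lemma S.1.** *If $H$ is $s$-safe over $A$ and $T$ is a statistic of $H$, then $E[T\mid\mathcal B_A]\in\mathcal F_A$. Moreover, $P_e:=E[Y_e\mid\mathcal F_e]$ satisfies $R_s(\boldsymbol\beta)=E(Y_e-P_e)^2$.*

*Proof.* Enlarge $S$ to contain all the sets $A_i$ that define $H$. By density and linearity, we may take $T=\varphi(Y_H)E[\varphi'(Y_{H'})\mid\mathcal B_S]$ with $H'$ $s$-safe over $S$. Inserting empty steps shows that $H\cup H'$ is $s$-safe over $A$. The tower property gives the first claim.

For $H$ $s$-safe over $e$, conditioning on $\mathcal B_e$ gives
$$E[(Y_e-P_e)\varphi(Y_H)]=0.\tag{5}$$
Since $Y_e-P_e$ is also orthogonal to $P_e$, we get $R_s\ge E(Y_e-P_e)^2$. Conversely, averages of $\varphi(Y_H)$ over copies of $H$ disjoint outside $e$ converge in $L^2$ to $E[\varphi(Y_H)\mid\mathcal B_e]$. Such variables approximate $P_e$. ∎

*Proof of (i).* Let $H$ be nonempty and safe over $A\supseteq e$, and fix a placement of $A$ in $[N]$ that fixes $e$. The number of observed extensions to $H$ has mean $\mu\asymp N^{\delta_A(H)}$. Let $\bar\Delta$ be the sum of the joint probabilities over ordered pairs of extensions that share a member, including equal pairs. Sorting by the shared subfamily gives
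$$\bar\Delta=O\Big(\mu^2\max_{\emptyset\ne H'\subseteq H}N^{-\delta_A(H')}\Big).$$
Janson's inequality (Janson, Łuczak and Ruciński, 2000, Chapter 2) bounds the probability of no extension by $\exp(-\mu^2/(2\bar\Delta))$. This is at most $\exp(-N^c)$ for some $c>0$ and large $N$. By a union bound, with probability $1-o(1)$ every placement of $A$ extends.

The entire family sought in Step 2 is $s$-safe over $e$, because $\beta_r<r\le s$. So each fixed stage succeeds with probability $1-o(1)$, in time $O_q(N^s)$. The last completed stage depends only on $\Omega$ and tends to infinity in probability.

Given $\Omega$, the test copy with its target and the $L$ training copies are i.i.d. A status pattern of probability $p$ is matched $n\sim\mathrm{Bin}(L,p)$ times. It contributes at most $pE[1/(n+1)]\le1/L$ to the estimation error. The risk at stage $q$ thus exceeds $E\operatorname{Var}(Y_e\mid Y_{H^{(q)}})$ by between $0$ and $1/q$. This expectation decreases to $R_s$. ∎

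*Proof of (ii).* Let $D=\lfloor N^{\varepsilon/(2m)}\rfloor$. Call a nonempty family $H$ bad if $\delta_e(H)+\varepsilon|H|\le0$. There are at most $N^v(3mt)^{mt}$ families with $t$ members and $v\le mt$ nodes outside $e$. A bad one is observed with probability at most $N^{-v-\varepsilon t}$. So the probability of observing a bad family with at most $D$ members is at most
$$\sum_{t=1}^D(mt+1)\big((3mD)^mN^{-\varepsilon}\big)^t=O(N^{-\varepsilon/2}).$$
Outside this event, every $H\subseteq\Omega$ with $|H|\le D$ is safe for the exponents $\boldsymbol\beta-\varepsilon\mathbf 1$. Form $P_e$ with these exponents and $s=\infty$. By (5), $Y_e-P_e$ is orthogonal to $\hat P-P_e$ for every predictor of degree at most $D$. Lemma S.1 finishes the proof. ∎

*Proof of (iii).* The function $R$ is nondecreasing in each coordinate. It is upper semicontinuous, because safety is an open condition. It has countably many jumps on each line parallel to $\mathbf 1$, and Fubini's theorem applies. ∎

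### S.2 Proof of Theorem 4.2(i)

The first lemma shows that a kernel observed along long chains can be evaluated at any prescribed nodes.

**Lemma S.2.** *Let $C,L_0,L_1,I$ be disjoint sets with union $S$. Let $J$ be a nonempty motif on $S$ that is safe over both $CL_0$ and $CL_1$. There is $s_0$ such that, for $s\ge s_0$ and every statistic $T$ of $J$ on $S$,*
$$K:=E[T\mid\mathcal B_{CL_0}\vee\mathcal B_{CL_1}]\in\mathcal F_{CL_0L_1}.$$
*Adding new nodes to $C$ does not change $s_0$.*

*Proof.* Form a chain with disjoint sets $E_0,\dots,E_\ell$ that are alternately copies of $L_0$ and $L_1$. Place a copy $J_i$ of $J$ on $C$, $E_{i-1}$, $E_i$ and a fresh copy of $I$. Let $\eta>0$ be the least value of $\delta_{CL_0}$ or $\delta_{CL_1}$ on nonempty subfamilies of $J$. Choose $\ell_0$ with $(\ell_0-1)\eta>\sum_{h\in J}\beta_{|h|}$.

Any $\ell_0$ consecutive copies are safe over $C$ and their two ends. Indeed, if a nonempty subfamily misses one copy, count its new nodes from both ends toward that copy. Each copy that it meets contributes at least $\eta$. If it meets every copy, the first $\ell_0-1$ contribute at least $\eta$ each, which exceeds the cost of the last.

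A longer chain can be built one copy at a time, with the last $\ell_0$ copies added together. It is therefore $s_0$-safe over $CE_0E_\ell$, where $s_0=\ell_0|L_0L_1I|$.

Assume $|T|\le1$. Given $\mathcal B_C$, view $K$ as the kernel of a Hilbert–Schmidt operator between the remaining variables of $\mathcal B_{CL_1}$ and those of $\mathcal B_{CL_0}$. Take $\ell=2j+1\ge\ell_0$, $E_0=L_0$ and $E_\ell=L_1$. Let $T_i$ be the copy of $T$ on $J_i$. First integrate the variables that belong to no $\mathcal B_{CE_i}$, each of which occurs in at most one $T_i$. Then integrate those of the intermediate sets. This identifies $E[\prod_iT_i\mid\mathcal B_{CL_0L_1}]$ with the kernel of $(KK^*)^jK$.

By Lemma S.1, this kernel belongs to $\mathcal F_{CL_0L_1}$. So does the kernel of
$$\big[\mathrm{Id}-\{\mathrm{Id}-(KK^*)^{\ell_0}\}^n\big]K.$$
It converges to $K$ in $L^2$ as $n\to\infty$, by the singular value decomposition and dominated convergence. ∎

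We apply Lemma S.2 to finitely many motifs $J$. Fix $s\ge m$ large enough for all of them. This choice depends only on $m,\beta,\gamma$. Auxiliary nodes are called *anchors*. The next lemma trades an unknown function of one node for a new anchor.

**Lemma S.3.** *Let $k\in e$, $B=e\setminus\{k\}$, and let $A$ be disjoint from $e$. Let $J$ be a nonempty motif of subsets of $e$ that contain $k$. Let $J'$ be its copy with a new node $k'$ in place of $k$, and suppose that $J\cup J'$ is safe over $\{k\}$. Suppose $E[Tac]\ne0$, where $T$ is a statistic of $J$ on $Ae$, $a\in\mathcal B_{Ak}$ and $c\in\mathcal B_{AB}$. Then $E[Tua'c]\ne0$ for some $u\in\mathcal F_{Akk'}$ and $a'\in\mathcal B_{Ak'}$.*

*Proof.* Given $\mathcal B_A$, view $M=E[T\mid\mathcal B_{Ak}\vee\mathcal B_{AB}]$ as an operator kernel. By assumption, $\theta=Mc$ is not almost surely zero. Neither is $M^*\theta$, since $\langle M^*\theta,c\rangle=\|\theta\|^2$.

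Let $T'$ and $a'$ be the copies of $T$ and $\theta$ at $k'$. The kernel of $MM^*$ is $u=E[TT'\mid\mathcal B_{Ak}\vee\mathcal B_{Ak'}]$, which lies in $\mathcal F_{Akk'}$ by Lemma S.2. Finally, $E[Tua'c]=E\|M^*\theta\|^2>0$. ∎

Now let the network be link-driven, let $\beta<\beta^*(\gamma)$, and put $g=Y_e-P_e$. A motif that is safe over $A$ has no member inside $A$. Hence the variables in $\mathcal F_A$ depend only on the positions and pairwise links within $A$. It suffices to prove $E[gW_e]=0$, because then
$$E(W_e-P_e)^2=E[g(W_e-P_e)]=0,$$
and Lemma S.1, Theorem 4.1(i) and (3) give the result.

**Step 1: Remove node variables.** We claim that, for every finite anchor set $A$ disjoint from $e$,
$$E\Big[g\,u\prod_{i\in e}a_i\Big]=0\qquad\text{for all }u\in\mathcal F_{Ae},\ a_i\in\mathcal B_{Ai}.\tag{6}$$
Suppose not. Since $\beta<m/2$, Lemma S.3 applies with $J=\{e\}$. Apply it at each node of $e$ in turn, adding the new anchor to $A$ each time. We obtain $E[gua_0]\ne0$ for some $u\in\mathcal F_{Ae}$ and $a_0\in\mathcal B_A$.

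Thus $w=E[gu\mid\mathcal B_A]$ is nonzero. It lies in $\mathcal F_A$ by Lemma S.1, since $\{e\}$ is $s$-safe over $A$. The same lemma with the empty motif gives $E[uw\mid\mathcal B_e]\in\mathcal F_e$. Therefore $Ew^2=E[guw]=0$, a contradiction.

**Step 2: Reduce to one pair.** For $k\ne j$ in $e$, let $\mathcal C_{kj}$ be generated by all variables
$$E[uaa'\mid\mathcal B_{kj}],\qquad u\in\mathcal F_{Akj},\quad a\in\mathcal B_{Ak},\quad a'\in\mathcal B_{Aj},\tag{7}$$
where $A$ is any finite set avoiding $k$ and $j$. Then $\sigma(Z_k,Z_j)\subseteq\mathcal C_{kj}\subseteq\sigma(Z_k,Z_j,Y_{kj})$.

Given finitely many generators, for any pairs of $e$, relabel their anchor sets to be disjoint from each other and from $e$. Then (6) shows that $g$ is orthogonal to their product. Hence $E[g\mid\mathcal C]=0$ for $\mathcal C=\bigvee_{k,j}\mathcal C_{kj}$. It remains to show that $W_e$ is $\mathcal C$-measurable.

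Let $\psi=\psi(Z_k,Z_j,Y_{kj})$ be bounded with $E[\psi\mid\mathcal C_{kj}]=0$. Then
$$E[\psi uaa']=0\qquad\text{for all }u,a,a'\text{ as in (7)}.\tag{8}$$
Let $\rho$ be the integral of $\psi W_e$ over $\xi_{kj}$ alone. Step 3 proves that $\rho=0$.

To see that this suffices, let $\Pi_{kj}$ be conditional expectation given $\mathcal C_{kj}$, the positions in $e$ and the other links in $e$. Links are independent given positions. Hence $\Pi_{kj}(\psi_0c)=E[\psi_0\mid\mathcal C_{kj}]\,c$ whenever $\psi_0$ is a function of $(Z_k,Z_j,Y_{kj})$ and $c$ is a function of the positions and the other links. Apply $\rho=0$ to $\psi=\psi_0-E[\psi_0\mid\mathcal C_{kj}]$. It shows that $W_e-\Pi_{kj}W_e$ is orthogonal to every such product $\psi_0c$, and so vanishes. The composition of all the $\Pi_{kj}$ sends product functions, and therefore $W_e$, to $\mathcal C$-measurable functions.

**Step 3: Prove $\rho=0$.** Put $B=e\setminus\{k,j\}$ and take new nodes $k',j'$. Subscripts on $\psi$ and $\rho$ indicate copies at these nodes. By (4), one of four cases holds. In each case, the motif used in Lemma S.2 is symmetric in its two ends, so we check safety from one end.

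*Case 1: $4\beta<m-1$.* Let $J=\{kjB,k'jB,kj'B,k'j'B\}$, and let $T$ be the product of its four statuses. Take $C=\{k,k'\}$, $L_0=\{j\}$, $L_1=\{j'\}$ and $I=B$. A nonempty subfamily has $\delta\ge m-2-2\beta>0$ if it avoids $j'$, and $\delta\ge m-1-4\beta>0$ otherwise.

Let $\Psi=\psi_{kj}\psi_{k'j}\psi_{kj'}\psi_{k'j'}$. Lemma S.2 and (8), with anchors $k',j'$, give
$$0=E[K\Psi]=E[T\Psi]=E[\rho_{kj}\rho_{k'j}\rho_{kj'}\rho_{k'j'}].\tag{9}$$
Given $\mathcal B_B$, the function $\rho$ is a kernel in the independent vectors $(Z_k,(Y_{ki})_{i\in B})$ and $(Z_j,(Y_{ji})_{i\in B})$. The last term of (9) is the expected sum of the fourth powers of its singular values. So $\rho=0$.

*Case 2: $\gamma<1/2$ and $4\beta+2\gamma<m$.* Add the pairs $kj'$ and $k'j$ to the motif of Case 1. Take $C=\emptyset$, $L_0=\{k,j\}$, $L_1=\{k',j'\}$ and $I=B$. A nonempty subfamily of pairs has $\delta\ge1-\gamma$. Any other nonempty subfamily uses zero, one or two of $k',j'$. Its $\delta$ is then at least $m-2-\beta$, $m-1-2\beta-\gamma$ or $m-4\beta-2\gamma$, respectively. All are positive.

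Apply Lemma S.2 to $T\mathbf 1\{Y_{kj'}=y,Y_{k'j}=y'\}$. Use (8) with $u=K$, $a=\psi(Z_k,Z_{j'},y)\psi_{k'j'}$ and $a'=\psi(Z_{k'},Z_j,y')$. Summing over $y,y'$ gives $E[T\Psi]=0$, and we conclude as in Case 1.

*Case 3: $\gamma<1/2$ and $2\beta+2(m-2)\gamma<m-1$.* Let $J$ consist of $kjB$, $k'jB$ and all pairs $ki$, $k'i$ with $i\in B$. Take $C=\{j\}$, $L_0=\{k\}$, $L_1=\{k'\}$ and $I=B$. In a subfamily of pairs, each node of $B$ carries at most two pairs, so $\delta>0$. Any other nonempty subfamily has $\delta\ge m-2-\beta-(m-2)\gamma>0$ if it avoids $k'$, and $\delta\ge m-1-2\beta-2(m-2)\gamma>0$ otherwise.

For $y\in\{0,1\}^B$, let $I_k=\mathbf 1\{(Y_{ki})_{i\in B}=y\}$. Apply Lemma S.2 to $T=Y_{kjB}Y_{k'jB}I_kI_{k'}$. For bounded $\chi$, (8) gives
$$0=E[T\psi_{kj}\psi_{k'j}\chi(Z_k)\chi(Z_{k'})]=E\big(E[\rho\,\chi(Z_k)I_k\mid\mathcal B_{jB}]^2\big).$$
Since $\chi$ and $y$ are arbitrary, $\rho=0$.

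*Case 4: $\gamma\le1/m$, $\beta+(m-1)\gamma<m/2$ and $\beta+(\binom m2-2)\gamma<m-2$.* If $\rho\ne0$, there are bounded functions $a_i$ and values $y_p$ with
$$E\Big[\psi\,Y_e\prod_{p\ne kj}\mathbf 1\{Y_p=y_p\}\prod_{i\in e}a_i(Z_i)\Big]\ne0,\tag{10}$$
where $p$ runs over the pairs of $e$. Choose $l\in B$ and put $I=B\setminus\{l\}$.

For $d\in I$, let $J_d$ consist of $e$ and its $m-1$ pairs at $d$. The doubled motif in Lemma S.3 is safe over $\{d\}$ by the count used in Case 3, because $2\gamma<1$ and $2\beta+2(m-1)\gamma<m$. Apply Lemma S.3 at each $d\in I$ in turn. This replaces $\prod_{d\in I}a_d$ in (10) by $ua_0$, where $u\in\mathcal F_{Ae}$ and $a_0\in\mathcal B_A$ for some anchor set $A$.

Now let $J$ consist of $e$ and all its pairs except $kj$ and $lj$. Take $C=Aj$, $L_0=\{k\}$ and $L_1=\{l\}$. A subfamily that uses all $m-2$ new nodes has $\delta>0$ by assumption. One that uses $1\le i\le m-3$ new nodes consists of at most $i(i+3)/2\le im/2$ pairs, so $\delta\ge i/2$.

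Apply Lemma S.2 to $uY_e\prod_{p\ne kj,lj}\mathbf 1\{Y_p=y_p\}$. The nonzero expectation becomes
$$E\big[\psi K\,a_0a_ka_la_j\mathbf 1\{Y_{lj}=y_{lj}\}\big],\qquad K\in\mathcal F_{Akjl}.$$
This contradicts (8) with anchor set $A\cup\{l\}$. ∎

### S.3 Proof of Proposition 4.3

The *degree* of a node is the number of cells that contain it. A node of degree one is *private*. For a node $w$ and any other color, the number of boundary pairs from $w$ to that color has the parity of the degree of $w$. We use the following facts.

- A node of odd degree lies on at least $m-1$ boundary pairs. A node of even degree lies on an even number of them. Hence $b=0$ or $b\ge3$.
- A node of degree two whose cells differ in $t$ colors lies on $t$ boundary pairs in each of them.
- If $b=0$, all degrees are therefore at least four. Some color has two nodes, so $f\ge8$.

For $\beta=\bar\beta(\gamma)$, define
$$\Phi(X)=v-2-\beta f-\gamma(b-2)^+.$$
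The *interface* of $X'\subseteq X$ is the graph $\partial X'\cap\partial(X\setminus X')$.

Let $X$ and $C\subseteq X$ be connected, and let $X_i$ be the components of $X\setminus C$. Suppose $X_i$ shares $\sigma_i\ge2$ nodes with $C$ and has $t_i$ interface pairs. These interfaces partition the interface of $C$, and
$$\Phi(X)\le\Phi(C)+\sum_i\{\Phi(X_i)+\omega_i\},\qquad\omega_i=2-\sigma_i+2\gamma(t_i-1)^+.\tag{11}$$
To see this, attach the $X_i$ one at a time. Each attachment repeats at least $\sigma_i$ nodes and reduces the sum of the two boundary sizes by $2t_i$. If $t_i>0$, both of those sizes are at least three.

**Lemma S.4.** *For $\gamma\in\{1/2,\gamma_m\}$, where $\beta=m/4-\gamma/2$, every connected complex has $\Phi\le0$.*

*Proof.* We run the argument first for $\gamma=1/2$, and then for $\gamma=\gamma_m$ with $m\ge4$. Note that $\gamma_3=1/2$, and that $1/4<\gamma_m\le1/3$ for $m\ge4$. A single cell has $\Phi=-(m-1)(m-3)/4$ in the first case and $\Phi=-(m-3)(m\gamma-1)/2$ in the second. Let $X$ be a counterexample with the fewest cells. Steps 1–4 hold for every such minimal counterexample.

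**Step 1: The interface of every nonempty proper subfamily contains a cycle.** Otherwise, a component $C$ of the subfamily has a forest as its interface. In (11), we then have $\sigma_i\ge\max(2,t_i+1)$, so every $\omega_i\le0$. By minimality, $\Phi(X)\le0$.

**Step 2: No two cells differ in only one color.** Suppose two cells differ only in the nodes $u,u'$. Let $\mathcal P$ consist of all $(m-1)$-sets $p$ such that $pu$ and $pu'$ are cells, and put $t=|\mathcal P|$. Let $U$ be the union of $\mathcal P$, and let $U_1$ be the set of nodes in exactly one member of $\mathcal P$. Then
$$2|U|\le(m-1)t+|U_1|.$$
Delete these $2t$ cells and rename $u'$ as $u$. The remaining cells stay distinct. Call their components $X_i$; there may be none.

The preimages of different $X_i$ share no pair. So the interface of each preimage lies in the boundary of the deleted cells, which consists of pairs from $\{u,u'\}$ to $U$. By Step 1, $X_i$ contains $u$ and some number $\tau_i\ge2$ of nodes of $U$.

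Let $n$ count the nodes of $U_1$ that lie in no $X_i$. Each gives two boundary pairs of $X$ that disappear. Every boundary pair of an $X_i$ is the image of a boundary pair of $X$. Thus
$$v\le2+|U|+\sum_i(v_i-1-\tau_i),\quad f=2t+\sum_if_i,\quad b\ge2n+\sum_ib_i,\quad|U_1|\le n+\sum_i\tau_i.$$

Let $\gamma=1/2$. Nonempty boundaries have at least three pairs, so $(b-2)^+\ge n+\sum_i(b_i-2)^+$. Therefore
$$\Phi(X)\le|U|-\frac{(m-1)t}2+\sum_i(1-\tau_i)-\frac n2\le\frac12\Big(|U_1|-\sum_i\tau_i-n\Big)\le0.$$

Let $\gamma=\gamma_m$. Then $v_i-\beta f_i-\gamma b_i\le2-2\gamma$ for every $i$. For $b_i>0$ this follows from minimality. For $b_i=0$, the case $\gamma=1/2$ and $f_i\ge8$ bound the left side by $4\gamma\le2-2\gamma$. Using $1-2\gamma-\tau_i\le-2\gamma\tau_i$, we get
$$v-\beta f-\gamma b\le2+|U|-2\beta t-2\gamma|U_1|\le2-\frac{(m-3)t+|U_1|}{4m-10}.$$
The last numerator is at least $2m-4$. Indeed, $|U_1|$ is at least $m-1$, $2$ and $1$ for $t=1,2,3$, respectively, and $(m-3)t\ge2m-4$ for $t\ge4$. The right side is thus at most $2-2\gamma$, so again $\Phi(X)\le0$.

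This proves Step 2. For $m=3$ it forces $f=1$ and finishes the lemma. From now on, $m\ge4$.

**Step 3: A merging move.** Let $Q\subseteq X$ be connected. Suppose $Q$ uses exactly two nodes $u,u'$ of some color, and at least one of them occurs outside $Q$. Suppose every other node of $Q$ has even degree in $Q$ or occurs only in $Q$. Replace $u,u'$ by one fresh node in the cells of $Q$, and by $u$ in all other cells. We claim that the result is again a minimal counterexample.

The cells stay distinct by Step 2, so $f$ and $v$ are unchanged. Consider a node $z$ of another color. After the move, it has at most one boundary pair to the two resulting nodes. It has one only if exactly one of $zu,zu'$ was a boundary pair. Hence $b$ does not increase.

It remains to check connectivity. Let $X_0$ be the component containing the image of $Q$, and suppose there are others, $X_1,\dots,X_q$. For $i\ge1$, the preimage of $X_i$ shares with the rest of $X$ only pairs from $\{u,u'\}$ to other nodes of $Q$. By Step 1, $X_i$ contains $u$ and two further nodes that lie in $X_0$. So $v\le v_0+1+\sum_{i\ge1}(v_i-3)$. This gives $\Phi(X)\le\sum_{i\ge0}\Phi(X_i)\le0$, a contradiction. The claim follows.

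As a consequence, *every node $w$ of degree four lies on the boundary*. Otherwise, let $Q$ be its four cells. Each color is constant on $Q$ or splits it into two pairs of cells. At least two different splittings occur, so $Q$ is connected.

If $Q\ne X$, a node of its interface has degree two in $Q$ and occurs outside $Q$. Merging its color preserves the situation and reduces the number of splitting colors. This could be repeated indefinitely, which is impossible. If $Q=X$ has $t\ge2$ splitting colors, then $v=m+t$. Two colors with different splittings give four boundary pairs, so $b\ge4(t-1)$. Then $\Phi(X)\le(t-2)(1-4\gamma)\le0$.

**Step 4: Private nodes at small orders.** Call the cases
$$(m,\gamma)=(4,\tfrac12),\ (4,\tfrac13),\ (5,\tfrac3{10}),\ (6,\tfrac27)$$
*small*. We claim that in these cases each cell has at most one private node. For $m=4,5$ we claim further that, in a cell with a private node, every boundary pair contains that node. By Step 2, such a cell then has no node of degree two.

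The interface of a cell $x$ consists of its pairs outside $\partial X$, and it avoids private nodes. For $m=4$, Step 1 gives both claims. For $m=5,6$, use (11) with $C=\{x\}$. Among edge-disjoint graphs on four nodes, at most one contains a cycle, and the others have $\omega_i\le0$.

For $m=5$, we have $\Phi(\{x\})=-1/2$, while $\omega_i\le2/5$ unless the graph is complete on four nodes. So a cell with a private node has that complete graph as its interface. For $m=6$ and two private nodes, we have $\Phi(\{x\})=-15/14$ and $\omega_i\le6/7$, a contradiction.

**Step 5: Discharging.** Each cell gives $\lambda=\beta/m=1/4-\gamma/(2m)$ to each of its nodes. Each boundary pair gives $\gamma/2$ to each of its ends. If every node receives at least one, then $v\le\beta f+\gamma b$ and $\Phi(X)<0$. By Steps 2 and 3, a node receives at least the following amount.

| Degree | Amount |
|---|---|
| at least $6$ | $6\lambda\ge9/8$ |
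| $4$ or $5$ | $4\lambda+\gamma=1+\gamma(1-2/m)$ |
| $3$ | $3\lambda+3\gamma/2=3/4+\tfrac32\gamma(1-1/m)$ |
| $2$ | $2\lambda+2\gamma=1/2+\gamma(2-1/m)$ |
| $1$ | $\lambda+(m-1)\gamma/2=1/4+\tfrac12\gamma(m-1-1/m)$ |

The first four amounts are at least one, since $\gamma\ge\gamma_m\ge m/(4m-2)>1/4$. The last is at least one when $\gamma=1/2$ and $m\ge5$, and when $\gamma=\gamma_m$ and $m\ge7$. Only the small cases remain.

In the small cases, change the rule for a boundary pair with a private end. It gives $(1-\lambda)/(m-1)$ to that end, and the remainder $\mu$ of $\gamma$ to its other end, which is not private by Step 4. Private nodes now receive exactly one. In the order listed in Step 4,
$$(\lambda,\mu)=(\tfrac3{16},\tfrac{11}{48}),\ (\tfrac5{24},\tfrac5{72}),\ (\tfrac{11}{50},\tfrac{21}{200}),\ (\tfrac{19}{84},\tfrac{11}{84}).$$
Nodes of degree two are unaffected for $m=4,5$. For $m=6$, they receive at least $2\lambda+2\mu+\gamma=1$. Except when $(m,\gamma)=(4,1/3)$, we also have $3\lambda+(m-1)\mu\ge1$ and $4\lambda+2\mu\ge1$. This finishes three of the four cases.

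For $(4,1/3)$, work in units of $1/72$. A cell gives $15$, and a boundary pair gives $12$, or $5$ if its other end is private. By parity, a node $w$ can receive less than $72$ in only two ways:

(a) It has degree three and exactly three boundary pairs, at least two of which end at private nodes.

(b) It has degree four and exactly two boundary pairs, both of which end at private nodes.

Let $Q$ be the cells at $w$. By Step 2, two of them agree in at most one of the three colors other than that of $w$.

In (a), each of these colors has a repeated node in $Q$. So each splits $Q$ as $2+1$, in a different way. Choose a color such that the unrepeated nodes of the other two colors are private. In (b), the two private nodes have the same color, and the other two colors split $Q$ as $2+2$ in different ways. Choose either of those two colors.

In both cases $Q$ is connected. Take a cell of $Q$ with a private node of an unchosen color. Its pair avoiding that node and $w$ is not a boundary pair, by Step 4. This pair lies in no other cell of $Q$, by Step 2. Hence a node of the chosen color occurs outside $Q$, and the move of Step 3 applies. After the move, two cells of $Q$ differ in only one color, contrary to Step 2. ∎

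*Proof of Proposition 4.3.* At $\gamma=0$, order the cells so that each shares a pair with an earlier one. This gives $v\le2+(m-2)f$.

At $\gamma=1/m$, we prove $\Phi\le0$ by induction on $f$. A single cell has $\Phi=0$. If $b\le(m-2)f$, then $\bar\beta(\gamma)f+\gamma(b-2)^+$ is nonincreasing on $[1/m,\gamma_m]$, and Lemma S.4 applies. Otherwise, some cell $x$ contains at least $m-1$ boundary pairs. Apply (11) with $C=\{x\}$. Then
$$t_i\le\min\Big\{\binom{\sigma_i}2,\binom{m-1}2\Big\},$$
so $2(t_i-1)\le m(\sigma_i-2)$ and $\omega_i\le0$. This completes the induction.

The proposition now holds at $\gamma=0$, $1/m$, $\gamma_m$ and $1/2$. It follows in between by linearity, and for $\gamma>1/2$ by monotonicity. ∎

### S.4 Proof of Theorem 4.2(ii)

The first entry of the minimum in (4) needs one more inequality.

**Lemma S.5.** *If $0\le\gamma\le1/4$ and all degrees in a complex are even, then $v\le\{m/2-(m-1)\gamma\}f+\gamma b$.*

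*Proof.* Let a cell $x$ have $t_x$ nodes of degree two, and group them by their second cell. A pair that joins two groups lies only in $x$. If there is just one group, its pairs to a node of $x$ outside the second cell lie only in $x$. In either case, at least $t_x-1$ pairs lie only in $x$. Since $v=\sum_x\sum_{w\in x}1/\deg w$,
$$v-\gamma b\le\sum_x\Big\{\frac{t_x}2+\frac{m-t_x}4-\gamma(t_x-1)\Big\}.$$
Each term is largest at $t_x=m$. ∎

Consider the parity network with $\beta\ge\beta^*(\gamma)$. We claim that every motif $H$ safe over $e$ satisfies
$$E\Big[(2Y_e-1)\prod_{h\in H}(2Y_h-1)\Big]=0.\tag{12}$$
Suppose not. Let $X$ consist of $e$ and the $m$-sets of $H$. Condition on the colors, and integrate the hyperlink noise, the signs and the links. For some coloring, $X$ must be a complex with all degrees even, and the pairs in $H$ must be exactly $\partial X$.

Suppose first that $\beta^*(\gamma)=\bar\beta(\gamma)$. Let $X_0$ be the component of $e$ in $X$. Then $H_0=(X_0\setminus\{e\})\cup\partial X_0$ is a nonempty subfamily of $H$. Proposition 4.3 gives
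$$\delta_e(H_0)=v_0-m-\beta(f_0-1)-\gamma b_0\le2-m+\bar\beta(\gamma)\le0.$$
Otherwise, we have $m\ge4$, $\gamma\le1/m$ and $\beta^*(\gamma)=m/2-(m-1)\gamma$. The motif $H$ is nonempty, and Lemma S.5 gives
$$\delta_e(H)=v-m-\beta(f-1)-\gamma b\le\beta^*(\gamma)-m<0.$$
Both conclusions contradict safety, which proves (12).

Subfamilies of safe motifs are safe, and the products in (12) over subfamilies of $H$ span all functions of $Y_H$. Hence $E[Y_e\mid Y_H]=1/2$ for every safe $H$. So $R=1/4$ whenever $\beta\ge\beta^*(\gamma)$.

If $\beta>\beta^*(\gamma)$, continuity gives $0<\varepsilon<\min(\beta,\gamma)$ with $\beta-\varepsilon\ge\beta^*(\gamma-\varepsilon)$. Take $c=\varepsilon/(2m)$. By Theorem 4.1(ii) and the conditional form of (3), with probability $1-o(1)$ every predictor of degree at most $N^c$ satisfies
$$E[(\hat P-W_e)^2\mid\Omega]\ge\frac14-E[W_e(1-W_e)]=\operatorname{Var}(W_e)=\frac{m!}{16m^m}.$$
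This proves Theorem 4.2(ii). ∎
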